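\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage{hyperref,cleveref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\del{\lparen}{\rparen}
\DeclarePairedDelimiter\set{\lbrace}{\rbrace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\ip{ip}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{{\scriptscriptstyle{\mathsf{T}}}}
\newcommand\ind[1]{\mathbf{1}\set{#1}}
\newcommand\Sym{\mathsf{S}}
\newcommand\Alt{\mathsf{A}}

\title{One-layer transformers of polynomial size \\ track exactly the nilpotent groups}
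\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A transformer with one attention layer, one hidden feed-forward layer, and polynomially bounded width and weights can multiply $n$ elements of a finite group, with unit margin, if and only if the group is nilpotent.
  Every other group unconditionally requires size $n^{\Omega(\log n)}$; this is tight for the symmetric group $\Sym_3$, for which two layers of polynomial size suffice.
  The proof also determines the optimal cross-entropy loss on random inputs, which falls in steps along the lower central series of the group as the model grows.
\end{abstract}

\section{Introduction}

\citet{liu2023transformers} showed that transformers of constant depth and polynomial size can multiply $n$ elements of any solvable finite group, and that one layer is enough for cyclic groups.
For non-solvable groups, they ruled out constant depth under the assumption $\mathsf{TC}^0 \neq \mathsf{NC}^1$.
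Group multiplication has since become a standard test of state tracking~\citep{merrill2024illusion}, and \citet{he2026ceiling} extended the conditional lower bound to random inputs.

These results leave open which groups need more than one layer, and even whether any group does.
The unconditional lower bounds obtained from communication complexity~\citep{sanford2023representational,peng2024limitations,chen2024theoretical} or from polynomial degree~\citep{hsu2026lower,rajaraman2026head} do not decide this, because they are at most linear in the input length.
A layer of linear width can already copy its whole input to one token.
\citet{yehudai2025depth} showed that such widths can replace depth on several tasks, and \citet{rajaraman2026head} asked, in an attention-only model, for an explicit function that forces depth when polynomially many heads are allowed.

This note answers the question for every finite group $G$.
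Size here bounds the number of heads, the widths, the value and feed-forward weights, and the inverse margin; the attention scores are arbitrary real numbers.
Let $G=G_1 \supseteq G_2 \supseteq \dotsb$ be the lower central series, let $h$ be the number of heads, and let $L$ be the Lipschitz constant of the feed-forward network.
\begin{itemize}
  \item If $G$ is not nilpotent, then one layer needs size $n^{\Omega(\log n)}$.
    For $\Sym_3$, the optimal size is $n^{\Theta(\log n)}$ with one layer and polynomial with two.
    So no polynomial increase in width makes up for the second layer.
  \item If $G$ is nilpotent of class $c$, then size $O(n^c)$ suffices.
    At polynomial size, the least possible value of $hL$ is $n^c$ up to logarithmic factors.
  \item At polynomial size with $hL \leq n^\alpha$ and $\alpha \notin \Z$, the optimal cross-entropy loss on random inputs tends to $\ln \abs{G_{\lceil \alpha \rceil}}$.
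    In the limit, one layer gains a single bit over uniform guessing on $\Sym_5$, and nothing on the alternating group $\Alt_5$.
\end{itemize}
The characterization is false with unbounded weights (\Cref{rem:necessary}), and we do not answer the question of \citeauthor{rajaraman2026head} in their unbounded-weight model.

Like \citet{kozachinskiy2026parity} and \citet{hsu2026lower}, we write a head as a ratio of two low-degree functions of the input.
Clearing the denominators gives a degree proportional to $h$, which is of no use once $h \geq n$.
We show instead that after a random restriction, the whole attention layer is close to a function of low degree, and $h$ enters only as a factor in the error.
A multiparty correlation bound then handles the feed-forward network.
This two-step plan is the one that \citet{razborov1993lower}, building on \citet{hastad1991power}, used for threshold circuits with AND gates at the bottom.
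The connection between nilpotency class and multiparty communication is due to \citet{raymond1998algebraic}.

\section{Definitions}

Throughout, $G$ is a fixed finite group of order $q \geq 2$ with identity $e$, and asymptotic notation hides constants that may depend on $G$.
For a word $x \in G^n$, let $\Pi(x) \coloneqq x_1 \dotsm x_n$.
For $F \colon G^n \to \R$ and $g \in G$, let $\E_g F$ be the average of $F$ over the words with $\Pi(x)=g$.
Norms and Lipschitz constants refer to the $\ell_\infty$ norm.

\begin{definition} \label{def:series}
  \emph{Commutators} are defined by $[g_1] \coloneqq g_1$, $[g_1,g_2] \coloneqq g_1^{-1}g_2^{-1}g_1g_2$, and $[g_1,\dotsc,g_r] \coloneqq [[g_1,\dotsc,g_{r-1}],g_r]$.
  Let $G_r$ be the normal subgroup formed by all products of commutators $[g_1,\dotsc,g_r]$, and let $G_\infty \coloneqq \bigcap_r G_r$.
  The group is \emph{nilpotent} if $G_\infty=\set{e}$, and its \emph{class} is then the least $c$ with $G_{c+1}=\set{e}$.
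\end{definition}

For example, $\abs{G_\infty}=3$ for $\Sym_3$, and $\abs{G_\infty}=60$ for both $\Sym_5$ and $\Alt_5$.

\begin{definition} \label{def:head}
  An \emph{attention head} $A \colon G^n \to \R^d$ is given by
  \begin{equation*}
    A(x) = \frac{w_0 v_0 + \sum_{i=1}^n w_i(x_i) \, v_i(x_i)}{w_0 + \sum_{i=1}^n w_i(x_i)} ,
  \end{equation*}
  where $w_0$ and $w_i(a)$ are arbitrary positive numbers, and the \emph{values} $v_0$ and $v_i(a)$ lie in $[-1,1]^d$.
\end{definition}

This is the output of a softmax head at a fixed query token, indexed by $0$.
The number $w_i(a)$ is the exponentiated score of letter $a$ at position $i$, under any positional encoding and any key dimension.
A model that reads its output at the last letter takes this form on $G^{n-1}$ once that letter is set to $e$.

\begin{definition} \label{def:transformer}
  A \emph{one-layer transformer} with heads $A_1,\dotsc,A_h \colon G^n \to \R^d$ is a function
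  \begin{equation*}
    T(x) = u\del*{A_1(x)+\dotsb+A_h(x)} ,
    \qquad
    u(z) = \sum_{k=1}^m \beta_k \, \sigma_k(a_k^\T z + b_k) ,
  \end{equation*}
  where each activation $\sigma_k \colon \R \to \R$ is $1$-Lipschitz.
  It has \emph{size at most $s$}, for $s \geq 2$, if $h,d,m \leq s$ and all $\beta_k$, all $b_k$, and all entries of the $a_k$ lie in $[-s,s]$.
  We write $L$ for the Lipschitz constant of the post-processing function $u$; thus $hL \leq s^5$.
\end{definition}

Residual connections are covered: the one around attention adds a constant vector, and the one around the feed-forward network is a unit with the identity activation.
Values outside $[-1,1]^d$ can be rescaled into the $a_k$.
Arithmetic is exact.
Gating and layer normalization are treated in \Cref{sec:general}.

\begin{definition} \label{def:task}
  A function $T \colon G^n \to \R$ \emph{decides the word problem} if $T(x) \geq 1$ whenever $\Pi(x)=e$, and $T(x) \leq -1$ otherwise.
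  A \emph{predictor} is a family of logits $T_g \colon G^n \to \R$, one for each $g \in G$, and its \emph{loss} is
  \begin{equation*}
    \E\Bigl[ \ln \sum_{g \in G} \exp(T_g(x)) - T_{\Pi(x)}(x) \Bigr]
  \end{equation*}
  for uniformly random $x \in G^n$.
  In a \emph{one-layer predictor}, every logit is a one-layer transformer, and bounds on $s$, $h$, and $L$ apply to each logit.
\end{definition}

An inverse-polynomial margin can be scaled up to $1$ at polynomial cost in size.

\begin{definition} \label{def:degree}
  A function $P \colon G^I \to \R^d$ has \emph{degree less than $r$ and mass at most $M$} if
  \begin{equation*}
    P = \sum_{J \subseteq I ,\, \abs{J}<r} P_J ,
    \qquad
    \sum_J \max_y \norm{P_J(y)} \leq M ,
  \end{equation*}
  where each $P_J$ depends only on the letters at the positions in $J$.
\end{definition}

\section{Lower bound}
\label{sec:lower}

\begin{theorem} \label{thm:main}
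  There is a constant $C$, depending only on $G$, with the following property.
  Let $T$ be a one-layer transformer on $G^n$ of size at most $s$, let $r \geq 1$ be an integer, and let $\varepsilon \in (0,1]$.
  Then, whenever $g^{-1}g' \in G_r$,
  \begin{equation} \label{eq:main}
    \abs{\E_g T - \E_{g'} T}
    \leq
    hL \del*{ \frac{C \, 16^r \ln(s/\varepsilon)}{n} }^r + \varepsilon .
  \end{equation}
\end{theorem}

The first step is a switching lemma for attention heads.
A \emph{$p$-random restriction} $\rho$ treats the positions independently: each is left free with probability $p$, and is otherwise assigned a uniformly random element of $G$.
Write $I$ for the set of free positions, and $F_\rho$ for the function on $G^I$ obtained by restricting $F$.
The proof uses the classical description of softmax probabilities by a race of exponential clocks, or equivalently by Gumbel noise~\citep[see][]{yellott1977relationship}.

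\begin{lemma} \label{lem:switch}
  Let $A$ be an attention head and $r \geq 1$.
  There are functions $P^\rho \colon G^I \to \R^d$, one for each restriction $\rho$, of degree less than $r$ and mass at most $1$, such that for a $p$-random restriction,
  \begin{equation*}
    \E_\rho \max_{y \in G^I} \norm{A_\rho(y) - P^\rho(y)} \leq (qp)^r .
  \end{equation*}
\end{lemma}

\begin{proof}
  Give the item $0$ and each item $(i,a) \in [n] \times G$ an independent exponential random variable, with rates $w_0$ and $w_i(a)$ respectively.
  Let $\tau$ be the list of the items in increasing order of these variables.
  On input $x$, call the items $0,(1,x_1),\dotsc,(n,x_n)$ \emph{active}, and let $D^\tau(x)$ be the value, $v_0$ or $v_i(x_i)$, of the first active item in $\tau$.
  Each active item comes first with probability proportional to its rate, so
  \begin{equation*}
    A(x) = \E_\tau D^\tau(x) .
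  \end{equation*}

  Fix $\tau$.
  Let $i_1,\dotsc,i_n$ be the positions in order of first appearance in $\tau$, and let $(i_k,a_k)$ be the first item with position $i_k$.
  Call $i_k$ \emph{stopping} if $\rho$ assigns it the letter $a_k$.
  Let $J(\tau,\rho)$ be the set of free positions that precede the first stopping position in this order, or the set of all free positions if none is stopping.
  If $i_k$ is the first stopping position, then $(i_k,a_k)$ is active on every completion of $\rho$, and every earlier item is $0$ or has its position among $i_1,\dotsc,i_{k-1}$.
  In either case, $D^\tau_\rho$ depends only on the positions in $J(\tau,\rho)$.

  Independently of the others, each position is free with probability $p$ and stopping with probability $(1-p)/q$.
  For $\abs{J(\tau,\rho)} \geq r$ to hold, the first $r$ positions that are free or stopping must all be free.
  Hence
  \begin{equation} \label{eq:tail}
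    \Pr_\rho\del*{ \abs{J(\tau,\rho)} \geq r }
    \leq \del*{ \frac{p}{p+(1-p)/q} }^r
    \leq (qp)^r .
  \end{equation}

  Now fix $\rho$ and define
  \begin{equation*}
    P^\rho \coloneqq \sum_{J \subseteq I ,\, \abs{J}<r} \E_\tau\bigl[ \ind{J(\tau,\rho)=J} \, D^\tau_\rho \bigr] .
  \end{equation*}
  The term for $J$ depends only on the positions in $J$, and its norm is at most $\Pr_\tau(J(\tau,\rho)=J)$.
  So $P^\rho$ has degree less than $r$ and mass at most $1$.
  Also, $\norm{A_\rho(y)-P^\rho(y)} \leq \Pr_\tau(\abs{J(\tau,\rho)} \geq r)$ for every $y$.
  Averaging over $\rho$ and using \eqref{eq:tail} finishes the proof.
\end{proof}

The next lemma is the correlation bound of \citet{babai1992multiparty} for generalized inner product, with an arbitrary modulus~\citep[see also][]{grolmusz1995separating}.
We include the calculation to fix the constants.
For a matrix $z \in \set{0,1}^{t \times r}$, let $\ip(z) \coloneqq \sum_{i=1}^t \prod_{j=1}^r z_{ij}$.

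\begin{lemma} \label{lem:bns}
  Let $\omega \neq 1$ be a $q$th root of unity.
  Let $f_1,\dotsc,f_r \colon \set{0,1}^{t \times r} \to \set{0,1}$, where $f_j$ does not depend on column $j$.
  For uniformly random $z$,
  \begin{equation*}
    \abs*{ \E_z\bigl[ \omega^{\ip(z)} f_1(z) \dotsm f_r(z) \bigr] }
    \leq \xi \coloneqq \exp\del*{ -\frac{8t}{4^r q^2} } .
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $z^0,z^1$ be independent copies of $z$.
  For $b \in \set{0,1}^r$, let $z^{(b)}$ be the matrix whose $j$th column is that of $z^{b_j}$.
  One application of the Cauchy--Schwarz inequality per column removes $f_1,\dotsc,f_r$ in turn, and bounds the $2^r$th power of the left-hand side by $\E \omega^X$, where
  \begin{equation*}
    X \coloneqq \sum_{b \in \set{0,1}^r} (-1)^{b_1+\dotsb+b_r} \ip(z^{(b)})
    = \sum_{i=1}^t \prod_{j=1}^r (z^0_{ij}-z^1_{ij}) .
  \end{equation*}
  The $t$ summands are independent.
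  Each equals $1$ with probability $2^{-r-1}$, equals $-1$ with the same probability, and is otherwise $0$.
  Thus $\E \omega^X = (1-2^{-r}(1-\operatorname{Re}\omega))^t$.
  Finally, $1-\operatorname{Re}\omega \geq 2\sin^2(\pi/q) \geq 8/q^2$.
\end{proof}

We now show that a function of a few low-degree features has nearly the same mean at all elements of a coset of $G_r$.
We encode $\ip$ by commutators, following \citet{raymond1998algebraic}, and make the word uniformly random by the method of \citet{kilian1988founding}.

\begin{lemma} \label{lem:coset}
  There is a constant $C_1 \geq 1$, depending only on $q$, with the following property.
  Let $P \colon G^N \to \R^\kappa$ have degree less than $r$ and mass at most $M$, where $M \geq 2$.
  Let $\phi \colon \R^\kappa \to \R$ be $1$-Lipschitz, and let $\delta \in (0,1]$.
  If $N \geq C_1 \kappa \, 16^r \ln(M/\delta)$, then
  \begin{equation*}
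    \abs{ \E_g (\phi \circ P) - \E_{g'} (\phi \circ P) } \leq \delta
    \qquad \text{whenever } g^{-1}g' \in G_r .
  \end{equation*}
\end{lemma}

\begin{proof}
  We may assume $\phi(0)=0$, so that $\abs{\phi} \leq M$ on $[-M,M]^\kappa$.
  Let $\nu(g) \coloneqq \E_g(\phi \circ P)$.
  Every element of $G_r$ is a product of fewer than $q$ commutators $[g_1,\dotsc,g_r]$, since the prefixes of a shortest such product are distinct.
  So it is enough to prove that
  \begin{equation} \label{eq:step}
    \abs{\nu(g)-\nu(g\gamma)} \leq \delta/q
  \end{equation}
  for every $g \in G$ and every $\gamma=[g_1,\dotsc,g_r] \neq e$.

  The commutator $[g_1,\dotsc,g_r]$ expands into a word of length $3 \cdot 2^{r-1}-2 \leq 2^{r+1}$ in the letters $g_j^{\pm1}$, and it becomes $e$ if any $g_j$ is replaced by $e$.
  Let $t \coloneqq \lfloor N/2^{r+1} \rfloor \geq N/2^{r+2}$.
  For $z \in \set{0,1}^{t \times r}$, concatenate the expansions of $[g_1^{z_{i1}},\dotsc,g_r^{z_{ir}}]$ for $i=1,\dotsc,t$, and pad with copies of $e$ to obtain $y(z) \in G^N$.
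  Each letter of $y(z)$ depends on at most one entry of $z$, and $\Pi(y(z))=\gamma^{\ip(z)}$.

  Let $k_1,\dotsc,k_{N-1}$ be independent and uniform in $G$, let $k_0 \coloneqq g^{-1}$ and $k_N \coloneqq e$, and put
  \begin{equation*}
    x_l(z) \coloneqq k_{l-1}^{-1} \, y_l(z) \, k_l , \qquad l=1,\dotsc,N .
  \end{equation*}
  For fixed $z$, the first $N-1$ letters of $x(z)$ are independent and uniform, and $\Pi(x(z))=g\gamma^{\ip(z)}$.
  Therefore
  \begin{equation} \label{eq:kilian}
    \nu(g\gamma^{\ip(z)}) = \E_{k_1,\dotsc,k_{N-1}} \phi(P(x(z))) .
  \end{equation}

  Fix $k_1,\dotsc,k_{N-1}$.
  Each term $P_J(x(z))$ depends on fewer than $r$ entries of $z$, so it does not depend on some column.
  Grouping the terms by such a column gives $P(x(z))=F_1(z)+\dotsb+F_r(z)$, where $F_j$ does not depend on column $j$ and $\sum_j \max_z \norm{F_j(z)} \leq M$.
  Let $\eta \coloneqq \delta/(8q^2r)$, and obtain $\widetilde F_j$ by rounding each coordinate of $F_j$ toward zero to a multiple of $\eta$.
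  Then $\widetilde F_j$ takes at most $(3M/\eta)^\kappa$ values, and $\phi(P(x(z)))$ is within $r\eta$ of
  \begin{equation*}
    \sum_{p_1,\dotsc,p_r} \phi(p_1+\dotsb+p_r) \prod_{j=1}^r \ind{\widetilde F_j(z)=p_j} ,
  \end{equation*}
  where $p_j$ ranges over the values of $\widetilde F_j$.
  Every coefficient here has absolute value at most $M$.
  Apply \Cref{lem:bns} to each product, and then average over $k_1,\dotsc,k_{N-1}$ using \eqref{eq:kilian}.
  For every $q$th root of unity $\omega \neq 1$, this gives
  \begin{equation} \label{eq:fourier}
    \abs*{ \E_z\bigl[ \omega^{\ip(z)} \, \nu(g\gamma^{\ip(z)}) \bigr] }
    \leq \theta \coloneqq r\eta + M (3M/\eta)^{\kappa r} \xi .
  \end{equation}

  Let $o$ be the order of $\gamma$, which divides $q$.
  For $b \in \set{0,1}$,
  \begin{equation*}
    o \cdot \ind{\ip(z) \equiv b \ (\mathrm{mod}\ o)} - 1
    = \sum_{\omega^o=1 ,\, \omega \neq 1} \omega^{\ip(z)-b} .
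  \end{equation*}
  Let $\pi_b$ be the probability that $\ip(z) \equiv b \pmod o$, and let $\bar\nu \coloneqq \E_z \nu(g\gamma^{\ip(z)})$.
  This identity and \eqref{eq:fourier} give $\abs{o \pi_b \, \nu(g\gamma^b) - \bar\nu} \leq q\theta$.
  The same identity and \Cref{lem:bns}, with every $f_j=1$, give $\abs{o\pi_b-1} \leq q\xi$.
  Hence $\abs{\nu(g\gamma^b)-\bar\nu} \leq q\theta+qM\xi \leq 2q\theta$, and so
  \begin{equation*}
    \abs{\nu(g)-\nu(g\gamma)} \leq 4q\theta .
  \end{equation*}

  The first term of $\theta$ equals $\delta/(8q^2)$.
  The second is at most $\delta/(8q^2)$ provided that
  \begin{equation*}
    \frac{8t}{4^r q^2} \geq (\kappa r+1) \ln\del*{ \frac{24q^2rM}{\delta} } .
  \end{equation*}
  The left-hand side is at least $2C_1 q^{-2} \kappa \, 2^r \ln(M/\delta)$, and the right-hand side is $O(\kappa r^2 \ln(M/\delta))$.
  So the inequality holds for all $r$ once $C_1$ is large enough, and \eqref{eq:step} follows.
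\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
  Let $N \coloneqq \lceil C_1 16^r \ln(s^5/\varepsilon) \rceil$, so $N \geq 4$.
  Since $N=O(16^r \ln(s/\varepsilon))$, it is enough to prove that
  \begin{equation} \label{eq:goal}
    \abs{\E_g T - \E_{g'} T} \leq 4hL \, (2qN/n)^r + \varepsilon .
  \end{equation}
  The sum $Y \coloneqq A_1+\dotsb+A_h$ takes values in $[-h,h]^d$, so the left-hand side is at most $2hL$.
  We may therefore assume $p \coloneqq 2N/n \leq 1$.

  By Chebyshev's inequality, a $p$-random restriction has $\abs{I}<N$ with probability at most $2/N \leq 1/2$.
  From now on, let $\rho$ be a $p$-random restriction conditioned on $\abs{I} \geq N$.
  Let $P^\rho$ be the sum, over the heads, of the functions from \Cref{lem:switch}.
  It has degree less than $r$ and mass at most $h$.
  The conditioning at most doubles the expected error, so
  \begin{equation} \label{eq:error}
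    \E_\rho \max_y \norm{Y_\rho(y)-P^\rho(y)} \leq 2h(qp)^r .
  \end{equation}

  Fix $\rho$, with free positions $i_1<\dotsb<i_\ell$.
  On the completions of $\rho$, we have $\Pi(x)=f_0 x_{i_1} f_1 \dotsm x_{i_\ell} f_\ell$ for fixed $f_0,\dotsc,f_\ell \in G$.
  Change variables to $y_j \coloneqq f_{j-1}x_{i_j}$ for $j<\ell$ and $y_\ell \coloneqq f_{\ell-1}x_{i_\ell}f_\ell$.
  This only permutes the alphabet at each position, so it preserves degree and mass, and now $\Pi(x)=\Pi(y)$.
  Every assignment to the positions outside $I$ has exactly $q^{\ell-1}$ completions with product $g$.
  So drawing $\rho$, and then one of these completions uniformly, yields a uniform word with product $g$.
  In the new variables, this says
  \begin{equation} \label{eq:average}
    \E_g T = \E_\rho \E_g T_\rho ,
  \end{equation}
  and likewise for $g'$.

  Each function $a_k^\T P^\rho$ has degree less than $r$ and mass at most $dsh \leq s^3$.
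  Since $\ell \geq N$, \Cref{lem:coset} applies to it with $\kappa=1$, $M=s^3$, $\delta=\varepsilon/s^2$, and $\phi(\cdot)=\sigma_k(\cdot+b_k)$.
  Because $\sum_k \abs{\beta_k} \leq s^2$, we get $\abs{\E_g(u \circ P^\rho) - \E_{g'}(u \circ P^\rho)} \leq \varepsilon$.
  Hence
  \begin{equation*}
    \abs{\E_g T_\rho - \E_{g'} T_\rho} \leq 2L \max_y \norm{Y_\rho(y)-P^\rho(y)} + \varepsilon .
  \end{equation*}
  Averaging over $\rho$ and using \eqref{eq:error} and \eqref{eq:average} gives \eqref{eq:goal}.
\end{proof}

\begin{corollary} \label{cor:word}
  Suppose that a one-layer transformer of size at most $s$ decides the word problem on $G^n$.
  For every $r$ with $G_r \neq \set{e}$,
  \begin{equation*}
    hL \geq \del*{ \frac{n}{C \, 16^r \ln s} }^r .
  \end{equation*}
  If $G$ is not nilpotent, then $s \geq n^{\Omega(\log n)}$.
\end{corollary}

\begin{proof}
  Take $g=e$, $g' \in G_r \setminus \set{e}$, and $\varepsilon=1$ in \eqref{eq:main}; the left-hand side is at least $2$.
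  If $G$ is not nilpotent, we may take $r=\lfloor (\log_2 n)/8 \rfloor$, for which $16^r \leq \sqrt{n}$.
  Then either $C \ln s \geq n^{1/4}$ or $s^5 \geq hL \geq n^{r/4}$.
\end{proof}

\begin{corollary} \label{cor:loss}
  Every one-layer predictor of size at most $s$ has loss at least $\ln\abs{G_r}-\Delta$, where $\Delta$ is the right-hand side of \eqref{eq:main}.
  If $s \leq n^{(\log_2 n)/200}$, then its loss is at least $\ln\abs{G_\infty}-n^{-\Omega(\log n)}$.
\end{corollary}

\begin{proof}
  Keep only the logits indexed by the coset $\Pi(x)G_r$ and apply Jensen's inequality:
  \begin{equation*}
    \ln \sum_{g \in G} \exp(T_g(x))
    \geq \ln\abs{G_r} + \frac{1}{\abs{G_r}} \sum_{k \in G_r} T_{\Pi(x)k}(x) .
  \end{equation*}
  The product $\Pi(x)$ is uniform in $G$.
  So for each $k \in G_r$, \Cref{thm:main} gives
  \begin{equation*}
    \E\bigl[T_{\Pi(x)k}(x)\bigr]
    = \frac1q \sum_{g \in G} \E_g T_{gk}
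    \geq \frac1q \sum_{g \in G} \E_{gk} T_{gk} - \Delta
    = \E\bigl[T_{\Pi(x)}(x)\bigr] - \Delta .
  \end{equation*}
  This proves the first claim.
  For the second, take $r=\lfloor (\log_2 n)/8 \rfloor$ and $\varepsilon=n^{-\log_2 n}$.
  For large $n$, we then have $\Delta \leq s^5 n^{-r/4}+\varepsilon = n^{-\Omega(\log n)}$.
\end{proof}

\begin{remark}
  Up to a constant factor in $n$, \Cref{cor:word} also holds when the letters come from any generating set that contains $e$, such as the identity and the transpositions in $\Sym_5$.
  To see this, spell each group element as a block of a fixed number of generators.
  Adding the attention weights within each block, and averaging the values with these weights, turns a head on generators into a head on group elements.
\end{remark}

\section{Upper bound}
\label{sec:upper}

This section shows that the exponents in \Cref{sec:lower} are the right ones.

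\begin{theorem} \label{thm:upper}
  The following hold with ReLU activations.
  \begin{enumerate}
    \item[(a)] Fix an integer $c \geq 0$.
      Let $\lambda \geq 1$ and $\varepsilon \in (0,1]$, and let $f \colon G \to [-\lambda,\lambda]$ be constant on the cosets of $G_{c+1}$.
      Some one-layer transformer $T$ of size $O(n^c+\lambda)$, with $h=O(n^c)$ and $L=O(\lambda)$, satisfies $\abs{T(x)-f(\Pi(x))} \leq \varepsilon$ for all $x \in G^n$.
    \item[(b)] Some one-layer transformer of size $n^{O(\log n)}$ decides the word problem on $\Sym_3^n$.
  \end{enumerate}
\end{theorem}

A \emph{conjunction} is the indicator function of a product set $X_1 \times \dotsb \times X_n \subseteq G^n$, and a \emph{signed conjunction} is a conjunction or its negative.
Both constructions spend one head per conjunction, as does the universal construction of \citet{rajaraman2026head}.

\begin{lemma} \label{lem:build}
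  Let $F(x)=\sum_{l=1}^d \phi_l(Z_l(x))$, where $\phi_l \colon \Z \to [-\lambda,\lambda]$, each $Z_l$ is a sum of at most $M$ signed conjunctions, and $\lambda,M \geq 1$.
  For every $\varepsilon \in (0,1]$, some one-layer ReLU transformer of size $O(dM+\lambda)$, with $h \leq dM$ and $L \leq 2d\lambda$, is within $\varepsilon$ of $F$ on every input.
\end{lemma}

\begin{proof}
  Let $K \coloneqq 2d\lambda Mn/\varepsilon$.
  For a signed conjunction in $Z_l$ with sets $X_1,\dotsc,X_n$, use the following head.
  Set $w_0=1$, set $w_i(a)=1/K$ for $a \in X_i$, and set $w_i(a)=K$ for $a \notin X_i$.
  Let $v_0$ be the $l$th coordinate vector times the sign, and let all other values be zero.
  This head is within $n/K$ of $v_0$ times the conjunction.
  So the sum of all the heads is within $Mn/K$ of $(Z_1,\dotsc,Z_d)$.

  Interpolate $\phi_l$ linearly between the integers in $[-M,M]$, and make it constant on either side.
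  The result is $2\lambda$-Lipschitz, and is a sum of $2M+2$ ReLU units with outer weights in $[-4\lambda,4\lambda]$ and biases in $[-M,M]$.
  Take $u(z)=\sum_l \phi_l(z_l)$.
  The error is at most $2d\lambda Mn/K=\varepsilon$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
  For (a), let $U(x) \in \Z^D$ list, for each word over $G$ of length at most $c$, its number of occurrences as a (not necessarily contiguous) subsequence of $x$.
  Here $D=O(1)$, and each count is a sum of at most $n^c$ conjunctions.
  \citet{therien1983subword} proved that for every homomorphism from the words over a finite alphabet to a finite nilpotent group of class at most $c$, there is an integer $\mu \geq 2$ such that the image of a word is determined by these counts modulo $\mu$.
  Applying this to $G/G_{c+1}$ gives $f(\Pi(x))=\Psi(U(x) \bmod \mu)$ for some $\Psi \colon (\Z/\mu\Z)^D \to [-\lambda,\lambda]$.
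  By Fourier inversion,
  \begin{equation*}
    f(\Pi(x))
    = \sum_{a \in \set{0,\dotsc,\mu-1}^D}
    \operatorname{Re}\del*{ \widehat\Psi(a) \exp\del*{ 2\pi \mathrm{i} \, a^\T U(x)/\mu } } ,
    \qquad \abs{\widehat\Psi(a)} \leq \lambda .
  \end{equation*}
  Each $a^\T U(x)$ is a sum of $O(n^c)$ conjunctions.
  So \Cref{lem:build} applies with $d=\mu^D=O(1)$.

  For (b), fix a $3$-cycle $\zeta$ and a transposition $\chi$, and write $x_i=\zeta^{a_i}\chi^{b_i}$ with $a_i \in \set{0,1,2}$ and $b_i \in \set{0,1}$.
  Since $\chi\zeta=\zeta^{-1}\chi$,
  \begin{equation} \label{eq:s3}
    \Pi(x)=\zeta^{R}\chi^{B_n} ,
    \qquad
    B_i \coloneqq b_1+\dotsb+b_i ,
    \qquad
    R \coloneqq \sum_{i=1}^n (-1)^{B_{i-1}} a_i .
  \end{equation}
  We use modulus amplification, as in \citet{beigel1994acc}.
  Let $\ell \coloneqq \lceil \log_2(4n+1) \rceil$.
  Expanding $(-1)^B=(1-2)^B$ shows that
  \begin{equation*}
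    Z \coloneqq \sum_{i=1}^n a_i \sum_{k=0}^{\ell-1} (-2)^k \binom{B_{i-1}}{k} \equiv R \pmod{2^\ell} .
  \end{equation*}
  Because $\abs{R} \leq 2n$ and $0 \leq B_n \leq n$, the integer $(n+1)Z+B_n$ determines $B_n$ and $R$, and hence $\Pi(x)$.
  Each $a_i$ is a sum of two conjunctions, and $\binom{B_{i-1}}{k}$ is a sum of at most $n^k$ conjunctions.
  So $(n+1)Z+B_n$ is a sum of $n^{O(\log n)}$ signed conjunctions.
  Apply \Cref{lem:build} with $d=1$ and $\varepsilon=1$ to the function that equals $2$ when $\Pi(x)=e$ and $-2$ otherwise.
\end{proof}

\begin{corollary} \label{cor:dichotomy}
  One-layer transformers of polynomial size decide the word problem of $G$ if and only if $G$ is nilpotent.
  If $G$ has class $c$, then such transformers need $hL=\Omega((n/\log n)^c)$, and $hL=O(n^c)$ is attained at size $O(n^c)$.
\end{corollary}

\begin{proof}
  The lower bounds come from \Cref{cor:word}.
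  For the upper bound, use \Cref{thm:upper}(a) with $\varepsilon=1$, $f(e)=2$, and $f=-2$ elsewhere.
\end{proof}

\begin{corollary} \label{cor:staircase}
  Fix $0<\alpha \leq \alpha'$ with $\alpha \notin \Z$.
  Over one-layer predictors with $hL \leq n^\alpha$ and size at most $n^{\alpha'}$, the infimum of the loss tends to $\ln\abs{G_{\lceil \alpha \rceil}}$ as $n \to \infty$.
\end{corollary}

\begin{proof}
  Let $r \coloneqq \lceil \alpha \rceil$ and $\varepsilon \coloneqq 1/n$.
  In \Cref{cor:loss}, $\Delta=O(n^{\alpha-r}\log^r n)+1/n$, which tends to zero.
  Conversely, for each $g \in G$, let $T_g$ be given by \Cref{thm:upper}(a) with $c=r-1<\alpha$ and with $f$ equal to $\ln n$ times the indicator of $gG_r$.
  Both its size and $hL$ are $O(n^c \log n)$.
  The loss of this predictor is at most $\ln(\abs{G_r}+q/n)+2/n$.
\end{proof}

In the next corollary, a causal layer applies attention at every position to the prefix ending there, and then applies a shared one-hidden-layer ReLU network, both with residual connections.

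\begin{corollary} \label{cor:depth}
  The least size of a one-layer transformer that decides the word problem on $\Sym_3^n$ is $n^{\Theta(\log n)}$.
  Two causal layers decide it with one head each, constant embedding dimension, and polynomially bounded feed-forward width and weights.
\end{corollary}

\begin{proof}
  The first claim combines \Cref{cor:word} and \Cref{thm:upper}(b).
  For the second, use the notation of \eqref{eq:s3}, and embed position $i$ by the two numbers $b_i$ and $12i+6b_i+2a_i$, with a few spare coordinates.
  Uniform attention in the first layer computes $B_i/i \in [0,1]$.
  The number $12i+6b_i+2a_i+B_i/i$ determines $i$, $x_i$, and $B_i$, and it takes $O(n^2)$ values that are at least $1/n$ apart.
  By linear interpolation, the first network can output $(n+1)(-1)^{B_{i-1}}a_i+b_i$.
  Uniform attention in the second layer then computes $((n+1)R+B_n)/n$ at position $n$.
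  This number determines $\Pi(x)$, and it too takes $O(n^2)$ values at least $1/n$ apart.
  So the second network can interpolate the answer.
\end{proof}

\section{Gated and normalized post-processing}
\label{sec:general}

\Cref{lem:coset} allows a unit to read several features at once, and a product of low-degree features again has low degree.
This extends the superpolynomial bound to other common feed-forward blocks.

\begin{theorem} \label{thm:general}
  Let $T=u \circ (A_1+\dotsb+A_h)$ for attention heads $A_j \colon G^n \to \R^d$, and suppose that
  \begin{equation*}
    u(z)=\sum_{k=1}^m \phi_k(Q_k(z)) \qquad \text{for all } z \in [-h,h]^d .
  \end{equation*}
  Here each $\phi_k \colon \R^\kappa \to \R$ is $s$-Lipschitz, each coordinate of $Q_k \colon \R^d \to \R^\kappa$ is a polynomial of degree at most $2$ with coefficients in $[-s,s]$, and $s \geq \max\set{2,h,d,m,\kappa}$.
  If $\kappa \leq n^{1/4}$ and $s \leq n^{(\log_2 n)/2000}$, then
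  \begin{equation*}
    \abs{\E_g T-\E_{g'} T} \leq n^{-\Omega(\log n)}
    \qquad \text{whenever } g^{-1}g' \in G_\infty .
  \end{equation*}
  Consequently, for large $n$, no such $T$ decides the word problem of a non-nilpotent group, and every predictor with such logits has loss at least $\ln\abs{G_\infty}-n^{-\Omega(\log n)}$.
\end{theorem}

\begin{proof}
  We repeat the proof of \Cref{thm:main} with $N \coloneqq \lceil C_1 \kappa \, 256^r \ln(s^{10}/\varepsilon) \rceil$.
  That proof evaluates $u$ only on $[-h,h]^d$.
  There are at most $3s^2$ monomials of degree at most $2$ in $d$ variables, and each is $2s$-Lipschitz on this box.
  So $u$ has Lipschitz constant $L \leq 6s^6$ there, and $hL \leq s^{10}$.

  When two scalar functions are multiplied, their degrees at most add and their masses at most multiply.
  Thus $Q_k \circ P^\rho$ has degree less than $2r-1$ and mass at most $3\kappa s^5 \leq s^8$.
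  Apply \Cref{lem:coset} to $Q_k \circ P^\rho$ and $\phi_k/s$, with $2r-1$ in place of $r$, $M=s^8$, and $\delta=\varepsilon/s^2$.
  Since $G_\infty \subseteq G_{2r-1}$, we again get $\abs{\E_g(u \circ P^\rho)-\E_{g'}(u \circ P^\rho)} \leq \varepsilon$, and therefore \eqref{eq:goal}.

  Take $r=\lfloor (\log_2 n)/16 \rfloor$ and $\varepsilon=n^{-\log_2 n}$.
  Then $N=O(n^{3/4}\log^2 n)$, so for large $n$ the right-hand side of \eqref{eq:goal} is at most $4s^{10}n^{-r/8}+\varepsilon=n^{-\Omega(\log n)}$.
  The two consequences follow as in \Cref{cor:word,cor:loss}.
\end{proof}

\begin{remark}
  A gated unit applied after layer normalization computes
  \begin{equation*}
    \beta \, \sigma\del*{ \frac{a^\T z}{\sqrt{\eta+V(z)}}+b }
    \del*{ \frac{\tilde a^\T z}{\sqrt{\eta+V(z)}}+\tilde b } ,
  \end{equation*}
  where $\sigma$ is a fixed Lipschitz activation, $V(z) \geq 0$ is the variance or mean square of the coordinates of $z$, and $\eta>0$ is the stabilizing constant.
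  This is a function of the $\kappa=3$ polynomials $a^\T z$, $\tilde a^\T z$, and $V(z)$.
  If $h$, $d$, the weights, and $1/\eta$ are polynomially bounded, then so is its Lipschitz constant on the product of their ranges over $[-h,h]^d$, and it extends to $\R^3$ with the same constant.
  So \Cref{thm:general} covers polynomially many such units.
  Taking $m=1$, it also covers every post-processing function with a polynomial Lipschitz constant when $d \leq n^{1/4}$.
  This includes feed-forward networks of any constant depth and polynomial size.
\end{remark}

\begin{remark} \label{rem:necessary}
  The characterization fails if the weights are unbounded, or if $d \geq n$ and a second hidden layer is allowed.
  In either case, polynomially many heads and units suffice for $\Sym_3$.
  In the notation of \eqref{eq:s3}, the integer $(n+1)R+B_n$ is a sum over $i$ of functions of
  \begin{equation*}
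    t_i \coloneqq 6B_{i-1}+3b_i+a_i \in \set{0,\dotsc,6n-1} ,
  \end{equation*}
  and one hidden layer recovers $\Pi(x)$ from that integer.
  Each $t_i$ is a sum of nonnegative terms that depend on one letter.
  So a uniform head with $d=n$ outputs $(t_1,\dotsc,t_n)/(6n+6)$, from which an extra hidden layer computes $(n+1)R+B_n$.
  Alternatively, each $1/(j+n+t_i)$ with $j \in \set{1,\dotsc,6n}$ is itself a head.
  Since Cauchy matrices are invertible, every function of $t_i$ is a linear combination of these $6n$ heads.
  With unbounded weights, $O(n^2)$ heads thus replace the extra hidden layer.
\end{remark}

\section*{AI usage}

The proofs and the text of this note were produced by an AI model (Claude).

\end{document}
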